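# Incremental Maximization for Closed Classes of Objectives: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental solution to a maximization problem is an ordering of the ground set whose prefixes are approximately optimal for their cardinalities. Several properties of the objective are known to guarantee a constant competitive ratio. We give conditions that are necessary as well. They apply to every class of monotone, normalized objectives on finite ground sets that is closed under restriction, scaling, and combination on disjoint ground sets.

Such a class has a bounded deterministic ratio if and only if doubling the cardinality increases the optimum by a bounded factor, starting from the first cardinality at which the class attains a positive value. It has a bounded randomized ratio if and only if this holds for all sufficiently large cardinalities. We determine both ratios up to a polynomial from the optimum values alone. If single elements can have positive value, a bounded deterministic ratio is equivalent to $\frac12$-accountability of a fixed power of the objectives. For objectives with complementarities of order $d$, we show that the optimal randomized ratio is $\frac d4\ln(d\ln d)\pm O(d)$.

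**Keywords and phrases** incremental maximization, competitive analysis, accountability, randomization, complementarities

## 1 Introduction

When a network or a system of facilities is built over many years, every intermediate stage is in use for some time. A planner therefore needs a construction order that is good whenever it is interrupted. For some problems such an order always exists, and for others it does not. We ask where the boundary lies.

An instance of the *incremental maximization* problem (IncMax) consists of a finite ground set $U$ and an *objective* $f\colon 2^U\to\mathbb R_{\ge0}$. Throughout, objectives are monotone and satisfy $f(\emptyset)=0$. For integers $k\ge0$, let

$$\mathrm{Opt}_f(k):=\max\{f(S)\mid S\subseteq U,\ |S|\le k\}.$$

A *solution* is an ordering $\pi$ of $U$, and $\pi(k)$ is the set of its first $\min\{k,|U|\}$ elements. It is *$\rho$-competitive at $k$* if $\mathrm{Opt}_f(k)\le\rho f(\pi(k))$, and *$\rho$-competitive* if this holds for all $k$. A *randomized solution* is a distribution over orderings, for which we replace $f(\pi(k))$ by its expectation. For a class $\mathcal C$ of objectives, $\rho(\mathcal C)$ is the least $\rho\ge1$ such that every member has a $\rho$-competitive solution, or $\infty$ if there is no such $\rho$. The randomized ratio $\rho_{\mathrm r}(\mathcal C)$ is defined analogously. As usual in this area, we study existence and disregard running time.

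The standard negative example is maximum flow, with arcs as elements. If one arc carries one unit and a parallel path of two arcs carries $M$ units, no ordering is better than $M$-competitive.

Positive results exclude this example through some form of diminishing returns. The greedy algorithm is $\frac{\mathrm e}{\mathrm e-1}$-competitive for submodular objectives [15]. Bernstein et al. [2] obtained a ratio of $\frac{3+\sqrt5}2\approx2.618$ for *accountable* objectives, where every non-empty set $S$ has an element whose removal loses at most $f(S)/|S|$. Disser and Weckbecker [9] unified the known classes through *$\beta$-accountability*. This property asks that every set $S$ can be ordered so that its first $i$ elements have value at least $\beta\frac{i}{|S|}f(S)$, for all $i$. They proved that it implies a ratio of at most $\frac1{2\beta}+1+\sqrt{\frac1{4\beta^2}+1}$, and that subadditive objectives are $\frac12$-accountable.

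All of these conditions are sufficient. Disser et al. [7] name the characterization of the problems that admit competitive solutions as a central challenge of the area. In this paper, we give such a characterization for all closed classes, with and without randomization.

### Our results

Some closure assumption is needed to obtain a growth condition: if $f(S)$ depends only on $|S|$, every ordering is optimal, however quickly $f$ grows. We assume that elements may be unavailable, that the unit of value is arbitrary, and that two projects may share a budget.

▶ **Definition 1.** *A class $\mathcal C$ of objectives, taken up to renaming of elements and containing a non-zero objective, is* closed *if it has the following properties.*

- *(Restriction) If $f\in\mathcal C$, then the restriction of $f$ to any subset of its ground set is in $\mathcal C$.*
- *(Scaling) If $f\in\mathcal C$ and $\lambda>0$, then $\lambda f\in\mathcal C$.*
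- *(Combination) If $f_1,f_2\in\mathcal C$ have disjoint ground sets $U_1,U_2$, then some $h\in\mathcal C$ on $U_1\cup U_2$ satisfies, for all $S_1\subseteq U_1$ and $S_2\subseteq U_2$,*
$$\max\{f_1(S_1),f_2(S_2)\}\le h(S_1\cup S_2)\le f_1(S_1)+f_2(S_2).$$

The submodular, subadditive, and $\beta$-accountable objectives form closed classes, where we combine by sums in the first two cases and by maxima in the third. So do weighted matching, weighted coverage, weighted densest subgraph, and maximum flow.

Let $k_0(\mathcal C)$ be the least $k$ with $\mathrm{Opt}_f(k)>0$ for some $f\in\mathcal C$. With the conventions $0/0=1$ and $x/0=\infty$ for $x>0$, define

$$\Delta_k(\mathcal C):=\sup_{f\in\mathcal C}\frac{\mathrm{Opt}_f(2k)}{\mathrm{Opt}_f(k)},\qquad \Delta(\mathcal C):=\sup_{k\ge k_0(\mathcal C)}\Delta_k(\mathcal C).$$

▶ **Theorem 2.** *Every closed class $\mathcal C$ satisfies*
$$\tfrac13\,\Delta(\mathcal C)^{1/3}\le\rho(\mathcal C)\le\Delta(\mathcal C)^2 .$$
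*In particular, $\rho(\mathcal C)$ is finite if and only if $\Delta(\mathcal C)$ is. The exponent $1/3$ cannot be increased.*

The upper bound is the usual doubling argument, and our contribution is the converse. It implies that both sufficient conditions of [9] are necessary up to a power, under the appropriate closure. To *bundle* a set of elements means to replace it by a single element whose selection selects the whole set.

▶ **Theorem 3.** *Let $\mathcal C$ be a closed class.*

1. *If $k_0(\mathcal C)=1$, then $\rho(\mathcal C)<\infty$ if and only if there is $\tau>0$ such that $f^\tau$ is $\frac12$-accountable for all $f\in\mathcal C$.*
2. *If $\mathcal C$ is also closed under bundling, then $\rho(\mathcal C)<\infty$ if and only if there is $\tau>0$ such that, for every $f\in\mathcal C$, some subadditive objective $h$ satisfies $h\le f^\tau\le4h$.*

Randomization moves the boundary by allowing finitely many exceptional cardinalities.

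▶ **Theorem 4.** *For every closed class $\mathcal C$, the following are equivalent.*

1. $\rho_{\mathrm r}(\mathcal C)<\infty$.
2. $\limsup_{k\to\infty}\Delta_k(\mathcal C)<\infty$.
3. *There are $k_1$ and $\rho$ such that every $f\in\mathcal C$ has a deterministic solution that is $\rho$-competitive at all $k\ge k_1$.*

The size of the randomized ratio is governed by a different parameter. It counts the cardinalities at which one common delay destroys most of the value.

▶ **Definition 5.** *For an integer $q\ge2$, a* $q$-obstruction *of $f$ consists of an integer delay $s\ge1$ and cardinalities $s-1=n_0<n_1<\dots<n_q$ such that, for all $i\in\{1,\dots,q\}$,*
$$\mathrm{Opt}_f(n_i)>q^2\,\mathrm{Opt}_f(n_{i-1})\qquad\text{and}\qquad\mathrm{Opt}_f(n_i)>q\,\mathrm{Opt}_f(n_i-s).$$
*Let $\kappa(\mathcal C)$ be the supremum of all $q$ for which a member of $\mathcal C$ has a $q$-obstruction, or $1$ if there is no such $q$.*

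▶ **Theorem 6.** *Every closed class $\mathcal C$ with $\kappa:=\kappa(\mathcal C)$ satisfies*
$$\frac\kappa6\le\rho_{\mathrm r}(\mathcal C)\le2(\kappa+1)^2\lceil2\log_2(\kappa+1)\rceil .$$
*There are closed classes with arbitrarily large finite $\kappa$ and $\rho_{\mathrm r}\le\kappa$, and others with $\rho_{\mathrm r}\ge\kappa^2/44$.*

Finally, we determine the randomized ratio sharply along a hierarchy that exhausts all monotone objectives. A *hypergraph objective* assigns to $S$ the total weight of the hyperedges contained in $S$, where weights are non-negative. The class MPH-$d$ of Feige et al. [10] consists of all maxima of hypergraph objectives with hyperedges of size at most $d$. Every objective on $n$ elements is in MPH-$n$. More generally, we call $f$ *accountable of order $d$* if every set $S$ with $|S|>d$ has an element $e$ with $f(S\setminus\{e\})\ge(1-\frac d{|S|})f(S)$.

▶ **Theorem 7.** *Consider the objectives of $d$-uniform hypergraphs, the class MPH-$d$, and the objectives that are accountable of order $d$. As $d\to\infty$, each of these classes has randomized ratio*
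$$\frac d4\ln(d\ln d)\pm O(d).$$
*The deterministic ratio is $2^{\Theta(d)}$ for the first class, and infinite for the other two if $d\ge2$.*

We do not improve the known constants for accountable or subadditive objectives, and we do not determine the best exponent in the upper bound of Theorem 2.

### Related work

Bernstein et al. [2] introduced IncMax and proved a lower bound of $2.18$ for accountable objectives, using disjoint sets whose values follow a power law. Our lower bound in Theorem 7 uses a $d$-th power of such an instance. Disser et al. [7] raised the bound to $2.246$ and placed the randomized ratio between $1.447$ and $1.772$, using a scaling algorithm with a random offset. The closest work to ours is that of Disser and Weckbecker [9]. Their lower bound for $\beta$-accountable objectives uses one attractive element to delay a large set. Our proof of Theorem 2 starts from this idea, but has to assemble the hard instance from members of an arbitrary closed class. We are not aware of an earlier characterization of the competitive classes.

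The greedy algorithm was analyzed for $\gamma$-$\alpha$-augmentable objectives in [8]. For submodular objectives, Bienkowski et al. [3] recently showed that the best ratio lies between $1.25$ and $1.373$. Disser et al. [6] studied growing knapsack constraints, and obtained a ratio of $2M$ for flows with capacities in $[1,M]$. Hassin and Rubinstein [11] and Matuschke et al. [14] gave deterministic and randomized guarantees for matchings under an unknown cardinality bound.

Objectives that accumulate over time were considered by Kalinowski et al. [12] and Born et al. [4]. For incremental minimization, Chrobak et al. [5] made the connection to doubling strategies for online bidding explicit, and Lin et al. [13] gave a general sufficient condition.

## 2 Deterministic Bounds

When $f$ is clear from the context, we write $u(k):=\mathrm{Opt}_f(k)$ and let $O_k$ be an optimum set of size $\min\{k,|U|\}$. To *add* a set to an ordering means to append those of its elements that are still missing. Elements that are never added come last. The following argument is standard (cf. [2, 5]).

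▶ **Lemma 8.** *Let $k_1\ge1$, and suppose that $u(2k)\le D\,u(k)$ for all $k\ge k_1$. Then adding $O_{k_1},O_{2k_1},O_{4k_1},\dots$ in turn is $D^2$-competitive at all $k\ge k_1$.*

**Proof.** Choose $i\ge0$ with $(2^{i+1}-1)k_1\le k<(2^{i+2}-1)k_1$. Then $\pi(k)$ contains $O_{2^ik_1}$, and $u(k)\le u(2^{i+2}k_1)\le D^2u(2^ik_1)$. ◀

Our lower bounds are assembled from blocks. If $u(n)>0$, the *block of $f$ with cardinality $n$ and value $V$* is the restriction of $f$ to $O_n$, multiplied by $V/u(n)$. Any $j$ of its elements have value at most $\min\{V,\,V u(j)/u(n)\}$. Given finitely many blocks of members of a closed class, we place them on disjoint ground sets and combine them repeatedly. This gives a member of the class that lies between their maximum and their sum.

▶ **Proposition 9.** *Every closed class $\mathcal C$ satisfies $\Delta(\mathcal C)\le(3\rho(\mathcal C))^3$.*

**Proof.** Let $\rho:=\rho(\mathcal C)<\infty$ and $q>3\rho$. Suppose that $u(2k)>q^3u(k)$ for some $f\in\mathcal C$ and $k\ge k_0:=k_0(\mathcal C)$. Scale $f$ so that $u(2k)=q^2$, and hence $u(k)<1/q$. Let $n$ be the least cardinality with $u(n)>1$. Then $k<n\le2k$. Let $h\in\mathcal C$ be a combination of three blocks:

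- on $U_1$, a block with cardinality $k_0$ and value $1$ of some member of $\mathcal C$;
- on $U_2$, the block of $f$ with cardinality $n$ and value $q$;
- on $U_3$, the block of $f$ with cardinality $2k$ and value $q^2$.

Any $k$ elements of $U_2$ have value at most $qu(k)/u(n)<1$, and any $j$ elements of $U_3$ have value at most $u(j)$. Let $\pi$ be $\rho$-competitive for $h$.

*Cardinality $k$.* The optimum is at least $1$. If $\pi(k)\subseteq U_3$, then $h(\pi(k))\le u(k)<1/\rho$. Hence $\pi(k)$ contains an element outside $U_3$.

*Cardinality $n$.* The optimum is at least $q$. The set $\pi(n)$ has at most $n-1$ elements in $U_3$, which contribute at most $u(n-1)\le1$. If it had at most $k$ elements in $U_2$, then $h(\pi(n))\le3<q/\rho$. Hence $\pi(n)$ has more than $k$ elements in $U_2$.

*Cardinality $2k$.* The optimum is at least $q^2$, but $\pi(2k)$ has fewer than $k$ elements in $U_3$. Thus $h(\pi(2k))\le1+q+u(k)\le3q<q^2/\rho$, a contradiction.

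We conclude that $\Delta(\mathcal C)\le q^3$ for all $q>3\rho$. ◀

The proof inspects only three cardinalities. So if, throughout a closed class, any three cardinalities can be served simultaneously with ratio $r$, then all cardinalities can be served with ratio $(3r)^6$. Next, we show that the exponent in Proposition 9 is optimal.

▶ **Proposition 10.** *For every $q\ge1$, there is a closed class with $\Delta=q^3$ and $\rho\le q$.*

**Proof.** Let $(\varphi(0),\dots,\varphi(4)):=(0,1,1,q^2,q^3)$. Consider all objectives $\max_i\lambda_i\varphi(|S\cap U_i|)$, where the parts $U_i$ are disjoint and have between one and four elements. This class is closed and has $\Delta=q^3$.

Fix a member with $\max_i\lambda_i=1$. Let $\lambda'$ and $\lambda''$ be the largest weights of parts with at least three and with four elements, respectively, or $0$ if there is no such part. Then $\lambda''\le\lambda'$ and
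$$u(1)=u(2)=1,\qquad u(3)=\max\{1,q^2\lambda'\},\qquad u(k)=\max\{u(3),q^3\lambda''\}\quad(k\ge4).$$

If $\lambda''\ge1/q$, we start with the corresponding part. For $k\le4$, this yields at least $\varphi(k)/q\ge u(k)/q$.

If $\lambda''<1/q\le\lambda'$, we start with the part that defines $\lambda'$. The same estimate holds for $k\le3$. Afterwards, we have value at least $q$, while $u(k)\le q^2$.

If $\lambda'<1/q$, we start with an element of value $1$ and then add three elements of the part that defines $\lambda'$, if it exists. For $k\le3$, we have $u(k)\le q$. For $k\ge4$, our value is at least $u(3)\ge u(k)/q$. ◀

Since $u(k)=0$ for $k<k_0(\mathcal C)$, Lemma 8 with $k_1=k_0(\mathcal C)$ and Propositions 9 and 10 prove Theorem 2.

At the price of a weaker bound, there is also a converse for a single objective. It only requires that the objective stays competitive in the presence of identical additive elements.

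▶ **Proposition 11.** *Suppose that every objective obtained from $f$ by introducing new elements, each adding the same amount to the value, has a $\rho$-competitive solution. Then $u(2k)\le q^{q+1}u(k)$ for all $k\ge1$ and all integers $q>2\rho$.*

**Proof.** Let $W>qu(k)$, introduce $k$ new elements of value $W/k$ each, and let $\pi$ be $\rho$-competitive. Let $s$ be the number of new elements in $\pi(k)$. Then $sW/k+u(k)\ge W/\rho>2W/q$, so $s>k/q$.

For $n\ge k$, competitiveness gives $u(n-s)+W\ge2u(n)/q$. Hence $v(n):=\max\{W,u(n)\}$ satisfies $v(n)\le q\,v(n-s)$. Since $v(n)=W$ for $n\le k$, at most $q$ applications of this inequality give $u(2k)\le q^qW$. Now let $W$ tend to $qu(k)$. ◀

## 3 Randomized Bounds

Randomization lets us treat different cardinalities separately.

▶ **Observation 12.** *Suppose that $\pi_1,\dots,\pi_m$ are randomized solutions and that, for every $k$, some $\pi_i$ is $r_i$-competitive at $k$. Then choosing $\pi_i$ with probability proportional to $r_i$ is $(r_1+\dots+r_m)$-competitive.*

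The algorithm $\mathrm{Coloring}_q$ computes *checkpoints* $c_1<c_2<\cdots$. Starting from $c_0:=0$, it lets $c_j$ be the least cardinality with $u(c_j)>2u(c_{j-1})$, for as long as one exists. Let $b_j\le c_j$ be the least cardinality with $u(b_j)\ge u(c_j)/q$. Two indices $1\le i<j$ are *in conflict* if $c_i+b_j>c_j$.

The algorithm colors the indices in decreasing order, giving each the first color not used by a larger index in conflict with it. It then picks one of the used colors uniformly at random and adds the sets $O_{b_j}$ of that color, in increasing order of $j$.

▶ **Proposition 13.** *If a non-zero objective has no $q$-obstruction, then $\mathrm{Coloring}_q$ is $2q^2\lceil2\log_2q\rceil$-competitive for it.*

**Proof.** Let $t:=\lceil2\log_2q\rceil$. Suppose that an index $i$ is in conflict with $qt$ larger indices $j_1<\dots<j_{qt}$. Set $s:=c_i$, $n_0:=s-1$, and $n_\ell:=c_{j_{\ell t}}$ for $\ell\in\{1,\dots,q\}$. The optimum more than doubles from one checkpoint to the next, so
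$$u(n_\ell)>2^tu(n_{\ell-1})\ge q^2u(n_{\ell-1}).$$
The conflict means that $n_\ell-s<b_{j_{\ell t}}$, so $u(n_\ell-s)<u(n_\ell)/q$. This is a $q$-obstruction, a contradiction. Therefore, at most $qt$ colors are used.

If $i<j$ have the same color, then $c_i+b_j\le c_j$. By induction along the chosen color, $\pi(c_j)$ contains $O_{b_j}$ for every $j$ of that color.

Now fix $k$ with $u(k)>0$, and let $c_j$ be the last checkpoint not exceeding $k$. Then $u(k)\le2u(c_j)\le2q\,u(b_j)$, and the color of $j$ is chosen with probability at least $1/(qt)$. ◀

For the lower bounds, we combine blocks of which at most one can be built in time.

▶ **Lemma 14.** *Let $\mathcal C$ be closed, let $q\ge2$, and let $f_1,\dots,f_q\in\mathcal C$ have optimum values $u_1,\dots,u_q$. Suppose that positive integers $n_1<\dots<n_q$ and $a_1,\dots,a_q$ satisfy*

1. *$u_i(n_i)>0$ and $u_i(a_i-1)\le u_i(n_i)/q$ for all $i$,*
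2. *$u_j(n_i)\le q^{-2(j-i)}u_j(n_j)$ and $a_i+a_j>n_j$ for all $i<j$.*

*Then $\rho_{\mathrm r}(\mathcal C)\ge q/6$.*

**Proof.** For each $i$, place the block of $f_i$ with cardinality $n_i$ and value $q^i$ on a ground set $U_i$. Let $h\in\mathcal C$ be a combination of these blocks. Then $\mathrm{Opt}_h(n_i)\ge q^i$.

Consider a set of at most $n_i$ elements. A block $j<i$ contributes at most $q^j$. By the second condition, a block $j>i$ contributes at most $q^{j-2(j-i)}$. Both bounds equal $q^{i-|i-j|}$, so the blocks $j\ne i$ together contribute at most $2q^i/(q-1)\le4q^{i-1}$.

Fix a randomized solution, and let $E_i$ be the event that $|\pi(n_i)\cap U_i|\ge a_i$. These events are disjoint because $a_i+a_j>n_j$ for $i<j$. Hence some $E_i$ has probability at most $1/q$. Block $i$ contributes at most $q^i$ to $\pi(n_i)$, and at most $q^{i-1}$ outside $E_i$. Thus,
$$\mathbb E[h(\pi(n_i))]\le\tfrac1q\cdot q^i+q^{i-1}+4q^{i-1}=6q^{i-1}.\qquad◀$$

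**Proof of the bounds in Theorem 6.** The upper bound is Proposition 13 with $q=\kappa+1$. For the lower bound, take a $q$-obstruction of some $f\in\mathcal C$. We apply Lemma 14 with $f_i:=f$ and $a_i:=\max\{s,\,n_i-s+1\}$. The first condition holds because
$$u(a_i-1)=\max\{u(n_0),u(n_i-s)\}<u(n_i)/q.$$
The second holds because the values $u(n_i)$ grow by factors of more than $q^2$, and $a_i+a_j\ge s+(n_j-s+1)$. ◀

The same lemma gives the qualitative characterization.

**Proof of Theorem 4.** Statement 2 implies statement 3 by Lemma 8. Statement 3 implies statement 1 by Observation 12, where we use one additional ordering starting with $O_k$ for each $k<k_1$.

Assume that statement 1 holds and statement 2 fails. Fix an integer $q>6\rho_{\mathrm r}(\mathcal C)$. There are cardinalities $k_1,\dots,k_q\ge1$ with $k_{i+1}\ge2k_i$ and, after scaling, objectives $f_i\in\mathcal C$ with
$$u_i(2k_i)=1\qquad\text{and}\qquad u_i(k_i)<q^{-5q}.$$
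Call $n\le2k_i$ a *jump* of $f_i$ if $u_i(n)\ge q^{-3q}$ and $u_i(n-1)\le u_i(n)/q$.

**Case 1: every $f_i$ has a jump $n_i$.** Then $k_i<n_i\le2k_i$. For $i<j$, we get $n_i\le k_j<n_j$ and
$$u_j(n_i)<q^{-5q}\le q^{-2q}u_j(n_j).$$
Hence Lemma 14 applies with $a_i:=n_i$.

**Case 2: one of the objectives has no jump.** Denote it by $f$, its optimum values by $u$, and its cardinality by $k$. For $j\in\{1,\dots,q\}$, let $n_j\le2k$ be the least cardinality with $u(n_j)\ge q^{-3(q-j)}$. Since $n_j$ is not a jump,
$$u(n_j)<q\,u(n_j-1)<q^{1-3(q-j)}.$$
For $i<j$, this gives $u(n_i)/u(n_j)<q^{1-3(j-i)}\le q^{-2(j-i)}$, and in particular $n_i<n_j$. Moreover, $u(k)\le u(n_j)/q$ and $2(k+1)>n_j$ for all $j$. Hence Lemma 14 applies to $q$ copies of $f$ with $a_j:=k+1$.

In both cases $\rho_{\mathrm r}(\mathcal C)\ge q/6$, a contradiction. ◀

The next proposition completes the proof of Theorem 6. Note that a $q$-obstruction contains a $q'$-obstruction whenever $2\le q'\le q$.

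▶ **Proposition 15.** *For every sufficiently large integer $m$, there is a closed class with $\rho_{\mathrm r}\le m\le\kappa$, and a closed class with $\kappa<2m$ and $\rho_{\mathrm r}\ge m^2/11$.*

**Proof.** For the first class, take all maxima of functions $\lambda_i\cdot\mathbf 1[U_i\subseteq S]$, where the $U_i$ are disjoint non-empty subsets of the ground set of size at most $m$. This class is closed. The optimum is constant from cardinality $m$ on, so $\rho_{\mathrm r}\le m$ by Observation 12. The member with $|U_i|=i$ and $\lambda_i=m^{3i}$ for $i\le m$ has an $m$-obstruction with $s=1$ and $n_i=i$.

For the second class, take all maxima of functions on disjoint parts $U_i$ of the following form. A proper subset of $U_i$ with $x$ elements has value $\lambda_ix^m$, and $U_i$ itself has value $\gamma_i\lambda_i|U_i|^m$, where $\gamma_i\in\{1,m\}$. This class is closed, and its members satisfy
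$$u(k)\ge\frac1m\Big(\frac kn\Big)^mu(n)\qquad\text{for }1\le k\le n.\tag{1}$$

Suppose that a member has a $q$-obstruction with $q=2m$. If $n_q>qs$, then (1) and Bernoulli's inequality give $u(n_q-s)\ge u(n_q)/q$. Otherwise $n_q\le qn_1$, and (1) gives $u(n_q)\le q^{m+1}u(n_1)\le q^{2(q-1)}u(n_1)$. Both contradict Definition 5, so $\kappa<2m$.

Now choose integers $n_1<\dots<n_N$ with $m^{4/m}\le n_{i+1}/n_i\le m^{5/m}$. Let $|U_i|=n_i$, $\gamma_i=m$, and $\lambda_i=n_i^{-m/2}/m$. Part $i$ has total value $V_i=n_i^{m/2}$. In a set of $n_i$ elements, every other part has value at most $V_i/m^2$.

Fix an ordering $\pi$, let $\theta:=m^{-1/m}$, and call $i$ *served* if $|\pi(n_i)\cap U_i|\ge\theta n_i$. If $i$ is not served, then $f(\pi(n_i))\le V_i/m^2$. If $i$ is served, then $f(\pi(n_i))\le V_i/m$ unless $\pi(n_i)=U_i$, which holds for at most one $i$.

If $i<j$ are both served, then $\theta(n_i+n_j)\le n_j$. For large $m$, this gives
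$$\frac{n_j}{n_i}\ge\frac\theta{1-\theta}\ge\frac{\theta m}{\ln m}\ge\sqrt m,$$
and so $j-i\ge m/10$. Therefore,
$$\sum_{i=1}^N\frac{f(\pi(n_i))}{V_i}\le1+\frac1m\Big(\frac{10N}m+1\Big)+\frac N{m^2}\le2+\frac{11N}{m^2}.$$
For a $\rho$-competitive randomized solution, the expectation of the left-hand side is at least $N/\rho$. Letting $N\to\infty$ gives $\rho_{\mathrm r}\ge m^2/11$. ◀

## 4 Consequences for Specific Classes

We now relate the characterization to the known classes, and then turn to objectives without diminishing returns.

### 4.1 $\beta$-Accountability and Subadditivity

The first part of the following proof reuses the halving argument of [9, Proposition 8]. The second adapts the argument of Aoki [1] and Rolewicz [16] for quasi-norms.

**Proof of Theorem 3.** If $g=f^\tau$ is $\frac12$-accountable, then $\mathrm{Opt}_g(2k)\le4\,\mathrm{Opt}_g(k)$ for all $k\ge1$. If $h\le g\le4h$ for a subadditive $h$, then $\mathrm{Opt}_g(2k)\le8\,\mathrm{Opt}_g(k)$. In either case $\Delta(\mathcal C)\le8^{1/\tau}$, and $\rho(\mathcal C)$ is finite by Theorem 2.

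Conversely, let $\rho(\mathcal C)<\infty$. Then $D:=\max\{2,\Delta(\mathcal C)\}$ is finite. Set $\tau:=1/\log_2D$, fix $f\in\mathcal C$, and let $g:=f^\tau$. Note that closure under bundling implies $k_0(\mathcal C)=1$.

*Part 1.* By closure under restriction, every non-empty set $S$ has a subset of size $\lceil|S|/2\rceil$ with $g$-value at least $g(S)/2$. Iterating gives a chain $S=S_0\supseteq S_1\supseteq\cdots$ with $|S_j|=\lceil|S|/2^j\rceil$ and $g(S_j)\ge2^{-j}g(S)$. Order $S$ so that every $S_j$ is a prefix. Given $1\le i\le|S|$, let $j\ge0$ be minimal with $|S|/2^j\le i$. The first $i$ elements contain $S_j$, and $2^{-j}\ge\frac i{2|S|}$. Thus $g$ is $\frac12$-accountable.

*Part 2.* Restricting to $A\cup B$ and bundling $A$ and $B\setminus A$ shows that
$$g(A\cup B)\le2\max\{g(A),g(B)\}.\tag{2}$$
Let $h(S)$ be the minimum of $\sum_ig(A_i)$ over all families $A_1,\dots,A_m$ that cover $S$. Then $h$ is a subadditive objective with $h\le g$.

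Fix such a cover and $\varepsilon>0$. Label each $A_i$ with an integer power of two between $g(A_i)$ and $2g(A_i)+\varepsilon$. While two sets have the same label $\ell$, replace them by their union, labeled $2\ell$. This preserves the sum of the labels, and by (2) each label remains an upper bound on the value of its set.

In the end, the labels $\ell_1<\ell_2<\cdots$ are distinct powers of two. By (2) and induction, the union of the first $j$ sets has value at most $2\ell_j$. Hence $g(S)\le4\sum_ig(A_i)+2m\varepsilon$ for the original cover, and $g\le4h$ follows. ◀

Since $\frac12$-accountable objectives have ratio at most $2+\sqrt2$ [9, Theorem 2], the proof also improves the upper bound of Theorem 2 to $\Delta^{\log_2(2+\sqrt2)}\le\Delta^{1.772}$ when $k_0=1$ and $\Delta\ge2$.

### 4.2 Complementarities of Order $d$

The three classes in Theorem 7 are nested. To see that $f\in$ MPH-$d$ is accountable of order $d$, take a hypergraph that attains the maximum at $S$. Removing a uniformly random element of $S$ destroys each of its hyperedges in $S$ with probability at most $d/|S|$. It thus suffices to prove the randomized upper bound for the largest class and the lower bound for the smallest.

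Let $f$ be accountable of order $d$, and write $B_k:=\binom kd$. We have $B_{k-1}/B_k=1-d/k$. For $d\le n\le|U|$, removing elements one at a time therefore gives an ordering of $O_n$ in which
$$\text{the first $j$ elements have value at least }\frac{B_j}{B_n}\,u(n)\qquad(d\le j\le n).\tag{3}$$
If $u(d)=0$, then $f=0$ by (3). If $|U|<d$, then Observation 12 gives a ratio of at most $d$. We exclude both cases.

By (3), $w(k):=B_k/u(k)$ is non-decreasing for $d\le k\le|U|$. Starting with $O_n$ secures at cardinality $k$ at least the following fraction of the optimum:
$$K(k,n):=\begin{cases}u(n)/u(k),&\text{if }n\le k,\\ w(k)/w(n),&\text{if }n>k.\end{cases}$$
The next lemma shows how to cover a range of cardinalities by a random choice of $n$. It is the source of the factor $\frac14$.

▶ **Lemma 16.** *For integers $d\le x\le y\le|U|$, there are $\mu_x,\dots,\mu_y\ge0$ with*
$$\sum_{n=x}^yK(k,n)\mu_n\ge1\quad(x\le k\le y)\qquad\text{and}\qquad\sum_{n=x}^y\mu_n\le1+\frac14\ln\frac{B_y}{B_x}.$$

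**Proof.** By linear programming duality, it suffices to prove the same bound on $\sum_k\nu_k$ for all $\nu_x,\dots,\nu_y\ge0$ that satisfy $\sum_kK(k,n)\nu_k\le1$ for $x\le n\le y$. These constraints read $P_n+Q_n\le1$, where
$$P_n:=\sum_{k=n}^y\nu_k\frac{u(n)}{u(k)},\qquad Q_n:=\sum_{k=x}^{n-1}\nu_k\frac{w(k)}{w(n)}.$$
We have $\nu_n\le P_n$, $P_y=\nu_y$, $Q_x=0$ and, for $n<y$,
$$P_n-\nu_n=\frac{u(n)}{u(n+1)}P_{n+1},\qquad Q_{n+1}=\frac{w(n)}{w(n+1)}(Q_n+\nu_n).\tag{4}$$

Let $\Phi(z):=z-z^2/2$. For $z\in[0,1]$ and $\lambda\ge1$,
$$\Phi(z)-\Phi(z/\lambda)=\int_0^{\ln\lambda}z\mathrm e^{-t}(1-z\mathrm e^{-t})\,\mathrm dt\le\frac14\ln\lambda.\tag{5}$$
Moreover,
$$\nu_n\le\nu_n(2-P_n-Q_n)=\Phi(P_n)-\Phi(P_n-\nu_n)+\Phi(Q_n+\nu_n)-\Phi(Q_n).$$
Summing over $n$ and regrouping, we obtain
$$\begin{aligned}\sum_{n=x}^y\nu_n\le{}&\Phi(P_x)+\sum_{n=x}^{y-1}\big(\Phi(P_{n+1})-\Phi(P_n-\nu_n)\big)\\&+\Phi(Q_y+\nu_y)+\sum_{n=x}^{y-1}\big(\Phi(Q_n+\nu_n)-\Phi(Q_{n+1})\big).\end{aligned}$$
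By (4), (5), and $\Phi\le\frac12$, this is at most
$$1+\frac14\ln\frac{u(y)}{u(x)}+\frac14\ln\frac{w(y)}{w(x)}=1+\frac14\ln\frac{B_y}{B_x}.\qquad◀$$

▶ **Proposition 17.** *Objectives that are accountable of order $d\ge3$ have randomized ratio at most $\frac d4\ln(d\ln d)+O(d)$.*

**Proof.** Let $L:=\lceil\log_2(d\ln d)\rceil+6$ and $m:=1+\frac d4\ln2$. Divide $\{d,\dots,|U|\}$ into the windows
$$W_i:=\{k\mid2^{di}\le B_k<2^{d(i+1)}\},\qquad i\ge0.$$
Since $(k/d)^d\le B_k\le(\mathrm ek/d)^d$, every $k\in W_i$ satisfies
$$2^id/\mathrm e\le k<2^{i+1}d.\tag{6}$$
Apply Lemma 16 to each non-empty window, and increase its weights until they sum to exactly $m$.

The algorithm draws $r\in\{0,\dots,L-1\}$ uniformly. In each non-empty window $W_i$ with $i\equiv r\pmod L$, it draws one cardinality, choosing $n$ with probability $\mu_n/m$. It adds the corresponding sets $O_n$ by increasing cardinality, each in the order from (3).

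Fix $k\in W_i$, and suppose that $i\equiv r\pmod L$. Let $s$ be the sum of the cardinalities drawn in earlier windows. We claim that
$$k-s\ge d\qquad\text{and}\qquad\frac{B_{k-s}}{B_k}\ge\eta:=1-\frac1{2\ln d}.$$
If $i<L$, then $s=0$ and the claim is clear. Otherwise, (6) gives $k\ge2d$ and
$$s\le2^{i-L+2}d\le4\mathrm e\,2^{-L}k\le\frac k{4d\ln d}.$$
Then $k-s\ge d$, and $B_{k-s}/B_k=\prod_{j=0}^{d-1}\big(1-\frac s{k-j}\big)\ge1-\frac{2ds}k\ge\eta$.

Let $n$ be the cardinality drawn in $W_i$. The set $\pi(k)$ contains the first $\min\{n,k-s\}$ elements of $O_n$. If $n\le k-s$, its value is at least $u(n)=K(k,n)u(k)$. Otherwise, by (3), its value is at least
$$\eta\frac{B_k}{B_n}u(n)=\eta\frac{w(k)}{w(n)}u(k)\ge\eta K(k,n)u(k),$$
where for $n\le k$ we used $w(k)/w(n)\ge1\ge K(k,n)$.

By Lemma 16, it follows that $\mathbb E[f(\pi(k))]\ge\eta\,u(k)/(Lm)$. We handle the cardinalities below $d$ by Observation 12 and obtain the ratio
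$$d-1+\frac{Lm}\eta=\frac d4\ln(d\ln d)+O(d).\qquad◀$$

The matching lower bound already holds for disjoint unions of weighted cliques.

▶ **Proposition 18.** *Objectives of $d$-uniform hypergraphs have randomized ratio at least $\frac d4\ln(d\ln d)-O(d)$.*

**Proof.** Let $p:=d/2$, $a:=d/3$, $\Lambda:=\ln(a\ln a)$, and $\theta:=d^{-6/d}$. We assume that $d$ is large enough for $a\ge8$ and $\theta\ge0.9$. Take disjoint sets $U_1,\dots,U_N$ with $|U_n|=n$, and let
$$f(S):=\sum_{n=1}^N\frac{d!}{n^p}\binom{|S\cap U_n|}d.$$
For $k\le N$, we have $u(k)\ge f(U_k)\ge k^p(1-d^2/k)$. With $H_N:=\sum_{k=1}^N1/k$, this gives
$$\sum_{k=1}^N\frac{u(k)}{k^{p+1}}\ge H_N-2d^2.\tag{7}$$

Fix an ordering $\pi$. For $n,k\le N$, let
$$x_n(k):=|\pi(k)\cap U_n|,\qquad r_n(k):=\Big(\frac{x_n(k)}n\Big)^p\Big(\frac{x_n(k)}k\Big)^p.$$
Then $f(\pi(k))\le k^p\sum_nr_n(k)$. Call the pair $(n,k)$ *good* if $x_n(k)\ge\theta\max\{n,k\}$.

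*Pairs that are not good.* Fix $k$. The indices with $x_n(k)\le k/2$ contribute at most $2^{1-p}\sum_nx_n(k)/k\le2^{1-p}$ to $\sum_nr_n(k)$. There is at most one other index, and if its pair is not good, it contributes at most $\theta^p=d^{-3}$. The total is at most $\varepsilon:=2^{1-p}+d^{-3}$.

*Good pairs.* Each $k$ is in at most one good pair. Let $n_1,n_2,\dots$ be the indices that occur in good pairs, sorted by the first $k$ for which they do. Set $s_1:=0$ and $s_i:=\theta n_{i-1}$ for $i\ge2$. If $(n_i,k)$ is good, then $\pi(k)$ has at least $s_i$ elements outside $U_{n_i}$, and hence
$$\theta k\le x_{n_i}(k)\le\min\{n_i,\,k-s_i\}.\tag{8}$$
For $i\ge2$, this implies $\theta n_{i-1}\le(1-\theta)n_i/\theta$, so $y_i:=n_i/n_{i-1}\ge8$.

Let $c_i:=n_i+s_i$ and $h_i:=(n_i/c_i)^p$. In (8), we use the bound $n_i$ if $k\ge c_i$, and the bound $k-s_i\le kn_i/c_i$ if $k\le c_i$. For every good pair, this yields
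$$r_{n_i}(k)\le h_i\min\{k/c_i,\,c_i/k\}^p.$$
The function $z\mapsto\frac1z\min\{z/c_i,c_i/z\}^p$ is unimodal on $(0,\infty)$, with integral $2/p=4/d$ and maximum $1/c_i$. Its sum over the positive integers is thus at most $4/d+1/c_i$. Since $h_i\le1$ and $\sum_i1/c_i\le2$, we obtain
$$\sum_{k=1}^N\frac{f(\pi(k))}{k^{p+1}}\le\varepsilon H_N+2+\frac4d\sum_ih_i.\tag{9}$$

*The sum of the $h_i$.* For $i\ge2$, Bernoulli's inequality gives $1/h_i=(1+\theta/y_i)^p\ge1+a/y_i$. We claim that $F(y):=(1+a/y)\ln y\ge\Lambda$ for all $y\ge8$. For $y\ge a$, we have $F(y)\ge\ln y+(a\ln a)/y$, and this expression has minimum $\Lambda+1$. On $[8,a]$, the derivative $F'(y)=(y+a-a\ln y)/y^2$ is negative, so $F(y)\ge F(a)$ there. This proves the claim.

Hence $h_i\le(\ln y_i)/\Lambda$ for $i\ge2$, and $\sum_ih_i\le1+(\ln N)/\Lambda$.

Suppose that all these instances have $\rho$-competitive randomized solutions. We take expectations in (9), compare with (7), and let $N\to\infty$. This gives $1/\rho\le4/(d\Lambda)+\varepsilon$. Therefore,
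$$\rho\ge\frac{d\Lambda}4-\varepsilon\Big(\frac{d\Lambda}4\Big)^2=\frac d4\ln(d\ln d)-O(d).\qquad◀$$

**Proof of Theorem 7.** The randomized bounds are Propositions 17 and 18. The objectives of $d$-uniform hypergraphs form a closed class with $k_0=d$. By (3), it has $\Delta\le\sup_{k\ge d}B_{2k}/B_k=\binom{2d}d$, and the complete hypergraph on $2d$ vertices attains this value. Theorem 2 now gives the deterministic ratio $2^{\Theta(d)}$. For $d\ge2$, the other two classes contain the flow example from the introduction for every $M$. ◀

### 4.3 Flows

We close by classifying the example that we started from. For a non-empty set $\mathcal L$ of positive integers, consider all directed networks with arbitrary positive capacities in which every simple source–sink path has its number of arcs in $\mathcal L$. Let $\mathcal F_{\mathcal L}$ consist of the objectives that map a set of arcs to the maximum flow value it supports. This class is closed, with parallel composition as the combination.

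▶ **Corollary 19.** *The ratio $\rho(\mathcal F_{\mathcal L})$ is finite if and only if $|\mathcal L|=1$. The ratio $\rho_{\mathrm r}(\mathcal F_{\mathcal L})$ is finite if and only if $\mathcal L$ is finite.*

**Proof.** We have $k_0=\min\mathcal L$. For every $\ell\in\mathcal L$ with $\ell>k_0$, a single path with $\ell$ arcs shows that $\Delta_{\ell-1}=\infty$. By Theorems 2 and 4, both conditions are necessary.

If $d:=\max\mathcal L$ exists, then $f(S)$ is the maximum, over all feasible path flows, of the flow on the paths contained in $S$. So $f$ is in MPH-$d$, and (3) gives $\Delta_k\le\binom{2d}d$ for all $k\ge d$. By Theorems 2 and 4, both conditions are sufficient. ◀
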